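# Optimized Schwarz methods for thermal contact resistance on Lipschitz interfaces: an exact convergence criterion and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imperfect bonding in a composite produces a thermal contact resistance (TCR) $R>0$ and a temperature jump. For the two-phase problem, Zhang, Zhang, Wang and Xu proved that the optimized Schwarz method (OSM) converges on bounded domains for equal Robin parameters $p<1/R$, without a rate. They optimized a one-parameter family on two half-planes.

We treat two independent constant parameters, Lipschitz subdomains and bounded measurable coefficients, assuming that one of the two Steklov–Poincaré operators is positive definite. An energy estimate gives a necessary and sufficient condition for geometric convergence. If one operator is positive definite and at most $\theta\le1$ times the other, closed-form parameters give a convergence factor below $\theta$. When the two trace spaces agree and $R$ is small, we determine the best gap $1-r^*$ between the convergence factor and one, up to constants independent of $R$.

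For a polygonal inclusion with constant conductivities and no reaction term, this gap has order $1$, $|\log R|^{-2}$ or $R^{1/2}$, according as the contrast is above, at or below a threshold set by the sharpest corner. For a $C^2$ inclusion it has order $1$, or $R^{1/4}$ when the conductivities are equal.

**Key words.** Optimized Schwarz method, thermal contact resistance, two-sided Robin condition, energy estimate, corners

## 1. Introduction

The phases of a composite rarely touch perfectly. The heat flux is then continuous across their interface, while the temperature jumps in proportion to the flux. Nonoverlapping Schwarz methods suit this problem because each material is solved separately.

For perfect contact, Robin transmission conditions go back to Lions [2]. Gander [3] optimized them by Fourier analysis and showed the advantage of a different parameter on each side. Gander and Dubois [4] and Gander and Vanzan [5] extended this to heterogeneous media. On general geometries, Dubois and Lui [6] bounded the convergence factor through Steklov–Poincaré operators. Chen, Xu and Zhang [7] and Na and Xu [8] obtained mesh-independent rates for relaxed iterations, the latter with a rate that improves at large contrast.

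For imperfect contact, Jia, Sheng and Yuan [9] proved convergence of an extremum-preserving Robin iteration. The closest work is that of Zhang, Zhang, Wang and Xu [1]. Their Theorem 2.1 gives convergence for equal parameters $p<1/R$, and their Remark 2.2 leaves an energy estimate for unequal parameters open. Their rates concern two half-planes with constant coefficients. There, without reaction terms, the optimized *scaled Robin* factor on a fine mesh is $1-\Theta(R^{1/2})$ as $R\to0$, at every contrast.

The difficulty on a general interface is that the two Steklov–Poincaré operators do not commute. We obtain the following results, under the assumptions of Section 2.1.

1. Geometric convergence is equivalent to a scalar condition together with one self-adjoint operator inequality (Theorem 2.4). The proof answers the question of [1, Remark 2.2] for constant parameters. Convergence holds for all materials exactly when $|1/p_1-1/p_2|\le R<1/p_1+1/p_2$.
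2. Without reaction terms, the two-parameter half-plane min–max problem has a closed-form solution, strictly better than the scaled Robin optimum. The same formula is the convergence factor on any geometry in which one operator is positive definite and dominated by the other (Theorems 3.1 and 3.2).
3. If the trace spaces agree and $R$ is small, the best rate over all constant parameters is determined, up to constants, by an inequality that contains no Robin parameter (Theorem 3.3).
4. For smooth and polygonal inclusions with constant conductivities and no reaction term, we find the exact order of this rate at every contrast (Theorem 3.4). Corners create a threshold that half-plane analysis does not detect.

Several ingredients come from earlier work. Reading the Robin iteration as a Peaceman–Rachford splitting is classical; see [10]. Parameter regions for splitting with two step sizes, valid for all convex problems at once, appear in [11]. The three-point equioscillation in Theorem 3.1 is that of [4], after a change of variable. The corner threshold and the basic sector reflection are known from sign-changing transmission problems [12] and the Neumann–Poincaré operator [13].

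Section 2 describes the method and proves the convergence criterion. Section 3 optimizes the parameters, Section 4 gives examples, and Section 5 concludes.

## 2. Model problem and algorithm

### 2.1. Model problem

Let $\Omega_1,\Omega_2\subset\mathbb R^d$, $d\ge2$, be disjoint. Each is a finite union of bounded Lipschitz domains with disjoint closures. The interface $\Gamma$ is a relatively open part of both boundaries and meets the boundary of every component. The coefficients are bounded and measurable, with $\kappa_i$ uniformly positive and $c_i\ge0$. For $f\in L^2$ and a constant $R>0$, consider
$$
\begin{aligned}
-\nabla\cdot(\kappa_i\nabla T_i)+c_iT_i&=f\ \text{ in }\Omega_i,\qquad T_i=0\ \text{ on }\partial\Omega_i\setminus\Gamma,\\
\partial_1T_1=-\partial_2T_2&=(T_2-T_1)/R\ \text{ on }\Gamma,
\end{aligned}\tag{2.1}
$$
where $\partial_i=\boldsymbol n_i\cdot\kappa_i\nabla$ is the outward conormal derivative.

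Let $V_i$ consist of the $H^1(\Omega_i)$ functions vanishing on $\partial\Omega_i\setminus\Gamma$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Gamma)$. Put
$$
a_i(v,v)=\int_{\Omega_i}\kappa_i|\nabla v|^2+c_iv^2,\qquad s_i(g)=\min\{a_i(v,v):v\in V_i,\ v|_\Gamma=g\}.
$$
The form $s_i$ is closed and densely defined. Its operator $S_i\ge0$ is the Steklov–Poincaré operator, which has compact resolvent because the trace map is compact. Operator inequalities are meant in the sense of forms. For operators with compact resolvent, "$>0$" means that the least eigenvalue is positive.

Let $\sigma_i$ be the least eigenvalue of $S_i$. **We assume throughout that $\sigma:=\sigma_1+\sigma_2>0$.** This holds, for example, if every component of one phase has a Dirichlet boundary of positive measure. Problem (2.1) is then coercive.

For $\Lambda>0$, write $[s]_\Lambda=s/(1+s/\Lambda)$. This function increases in $\Lambda$, and
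$$
\langle [S_i]_\Lambda g,g\rangle=\min_{u\in V_i}\ a_i(u,u)+\Lambda\|u-g\|^2. \tag{2.2}
$$

### 2.2. Optimized Schwarz method

For $p_1,p_2>0$, set
$$
q_i=1-Rp_i,\qquad \Delta=p_1+p_2-Rp_1p_2=p_1+q_1p_2=p_2+q_2p_1 .
$$
Given $h_1^0,h_2^0\in L^2(\Gamma)$, the OSM of [1] solves the equation in each $\Omega_i$ with
$$
\partial_iT_i^n+p_iT_i^n=h_i^{n-1}\ \text{ on }\Gamma,\qquad h_i^n=\Delta T_j^n-q_ih_j^{n-1},\quad j=3-i. \tag{2.3}
$$
The solution of (2.1) gives the fixed point $h_i=p_iT_i+(T_j-T_i)/R\in L^2(\Gamma)$. Define
$$
\beta_1(s)=\frac{\Delta}{p_1+s}-q_2,\qquad \beta_2(s)=\frac{\Delta}{p_2+s}-q_1,\qquad X=\beta_1(S_1),\qquad Y=\beta_2(S_2).
$$
Two iterations multiply the errors in $h_2$ and $h_1$ by $M=XY$ and $M^*$, respectively. Also $\|T_i^n-T_i\|_{H^1}\le C\|h_i^{n-1}-h_i\|$. We call the spectral radius $r(M)$ the *convergence factor*. Geometric convergence means $r(M)<1$.

The scalar counterpart of $M$ is $\rho_F(s,t)=\beta_1(s)\beta_2(t)$, which satisfies
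$$
1-\rho_F(s,t)=\frac{\Delta(s+t+Rst)}{(p_1+s)(p_2+t)}. \tag{2.4}
$$
Since $M-q_1q_2I$ is compact,
$$
r(M)\ge|q_1q_2|=|1-R\Delta|. \tag{2.5}
$$
Thus $\Delta>0$ is necessary, and we assume it in the analysis below. Then $\beta_1$ decreases from $p_2/p_1$ to $-q_2$, and $\beta_2$ decreases from $p_1/p_2$ to $-q_1$.

### 2.3. Convergence analysis via energy estimates

The basic estimate allows one operator to be indefinite.

**Lemma 2.1 (Energy identity).** *Let $0<\tau<1$. Let $P,Q$ be bounded self-adjoint operators with $P\ge-\tau$ and $0\le Q\le\tau^{-1}$. Suppose*
$$
(1+P)y_n=(1-Q)z_n,\qquad (1+Q)z_{n+1}=(1-P)y_n .
$$
*With $G=P+Q$ and $N=\tau^{-1}-Q$, the energy*
$$
E_n=\langle Gy_n,y_n\rangle+\langle N(z_n-y_n),z_n-y_n\rangle
$$
*is nonincreasing.*

*Proof.* Write $d=z_n-y_n$, $f=y_n-z_{n+1}$ and $d'=z_{n+1}-y_{n+1}$. Put
$$
\zeta=z_n-z_{n+1}=d+f,\qquad \eta=y_n-y_{n+1}=f+d'.
$$
The recursion gives
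$$
Q\zeta=d-f,\qquad P\eta=f-d',\qquad Gy_n=(1+Q)f,\qquad Gy_{n+1}=(1-Q)d'.
$$
Therefore
$$
\begin{aligned}
\langle Gy_n,y_n\rangle-\langle Gy_{n+1},y_{n+1}\rangle
&=\langle(1+Q)f+(1-Q)d',f+d'\rangle\\
&=\|\eta\|^2+\tau^{-1}(\|f\|^2-\|d'\|^2)-\langle Nf,f\rangle+\langle Nd',d'\rangle .
\end{aligned}
$$
Now $\|f\|^2-\|d'\|^2=\langle P\eta,\eta\rangle$ and $\langle Nd,d\rangle-\langle Nf,f\rangle=\langle NQ\zeta,\zeta\rangle$. Hence
$$
E_n-E_{n+1}=\tau^{-1}\langle(\tau+P)\eta,\eta\rangle+\langle NQ\zeta,\zeta\rangle\ge0.\qquad\square
$$

For real $\rho$ such that $\rho-q_1X$ is invertible, define the self-adjoint operator
$$
W(\rho)=p_2+S_2+\Delta X(\rho-q_1X)^{-1}.
$$
We will use two other expressions for it. Let
$$
a=(1+\rho)p_1p_2,\quad b=\rho p_1-q_1p_2,\quad b'=\rho p_2-q_2p_1,\quad e=\rho+q_1q_2 .
$$
Direct calculation gives $ae-bb'=\rho\Delta^2$ and $\rho-q_1X=(b+eS_1)(p_1+S_1)^{-1}$. If $b,e>0$, it follows that
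$$
W(\rho)=S_2+(a+b'S_1)(b+eS_1)^{-1}=S_2+\frac ab-\frac{\rho\Delta^2}{b^2}[S_1]_{b/e}. \tag{2.6}
$$

**Lemma 2.2 (Real eigenvalues).** *Let $J$ be a closed half-line with endpoint $\rho$, and suppose $\rho'-q_1X$ is invertible for all $\rho'\in J$. If $M$ has no eigenvalue in $-J$, then $W(\rho)>0$.*

*Proof.* On the domain of $S_2$,
$$
(M+\rho')(p_2+S_2)=(\rho'-q_1X)W(\rho').
$$
So zero is not an eigenvalue of $W(\rho')$ for any $\rho'\in J$. The least eigenvalue of $W(\rho')$ is continuous in $\rho'$ and tends to $p_2+\sigma_2>0$ as $|\rho'|\to\infty$. It is therefore positive throughout $J$. $\square$

Let $x_+,x_-,y_+,y_-$ be the positive parts of $\beta_1(\sigma_1),q_2,\beta_2(\sigma_2),q_1$, respectively. Then $-x_-\le X\le x_+$ and $-y_-\le Y\le y_+$. Put
$$
\rho_0=\max\{|q_1q_2|,\ x_+y_+,\ x_+y_-\}.
$$
A bound by $\|X\|\|Y\|$ would also involve $x_-y_+$, which can be very large when $p_1\gg p_2$. The next theorem replaces that term by an exact condition.

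**Theorem 2.3 (Exact rate criterion).** *Let $\Delta>0$ and $\rho>\rho_0$. Then*
$$
r(M)<\rho\quad\Longleftrightarrow\quad W(\rho)>0 .
$$
*If $W(\rho)\ge w>0$, then $\|M^n\|\le C\rho^n$, where $C$ depends only on $R,p_1,p_2,\rho,w,x_+,y_+$.*

*Proof.* We have $q_1X\le\rho_0$, so necessity follows from Lemma 2.2.

For sufficiency, choose $t>\max\{y_+,y_-\}$ with $tx_+<\rho$. Since $x_-y_-<\rho$, we can then choose $\tau$ with
$$
\max\Big\{0,\frac{tx_--\rho}{tx_-+\rho}\Big\}<\tau<\frac{t-y_-}{t+y_-}.
$$
The operators
$$
P=(\rho+tX)(\rho-tX)^{-1},\qquad Q=(t-Y)(t+Y)^{-1}
$$
satisfy the hypotheses of Lemma 2.1, and $N\ge c>0$.

We claim that $G\ge c>0$ as well. Put $t'=t-q_1>0$ and $\phi(z)=z/(1+t'z)$. Let
$$
Z=(p_2+S_2)/\Delta,\qquad U=-X(\rho-q_1X)^{-1}.
$$
Then $Z\ge U+w/\Delta$, and $1+t'U=(\rho-tX)(\rho-q_1X)^{-1}$ is bounded and positive definite. Moreover $\phi(Z)=(t+Y)^{-1}$ and $\phi(U)=-X(\rho-tX)^{-1}$. Inversion reverses the order of positive operators, so
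$$
G=2t\big(\phi(Z)-\phi(U)\big)\ge2t\big(\phi(U+w/\Delta)-\phi(U)\big)\ge c>0 .
$$

It follows that $c\|z_n\|^2\le E_n\le E_0\le C\|z_0\|^2$. The vectors $v_n=(1+Q)z_n$ satisfy $v_{n+1}=-Mv_n/\rho$, which proves the norm bound. Finally, $W(\rho')>0$ for $\rho'$ slightly below $\rho$, so $r(M)<\rho$. $\square$

The proof is unchanged if $\sigma_1,\sigma_2$ are replaced by nonnegative lower bounds. It also applies to conforming finite element spaces with a common trace space, where the $S_i$ are the Schur complements.

**Theorem 2.4 (Convergence of two-sided Robin).** *Number the phases so that $p_1\ge p_2>0$. The OSM (2.3) converges geometrically if and only if $0<R\Delta<2$ and*
$$
S_2+\big(2p_1p_2+(p_2-p_1+Rp_1p_2)S_1\big)\big(p_1-p_2+Rp_1p_2+(2-R\Delta)S_1\big)^{-1}>0. \tag{2.7}
$$
*It converges geometrically for every problem of Section 2.1 if and only if*
$$
\Big|\frac1{p_1}-\frac1{p_2}\Big|\le R<\frac1{p_1}+\frac1{p_2}. \tag{2.8}
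$$
*For $p_1=p_2=p$, the exact condition on every geometry is $p<2/R$.*

*Proof.* The condition $0<R\Delta<2$ is necessary by (2.5). When it holds, $|q_1q_2|<1$. Also $x_+y_+<1$ because $\sigma>0$, and $x_+y_-<1$ because $p_1\ge p_2$. Thus $\rho_0<1$, and (2.7) is the condition $W(1)>0$ of Theorem 2.3.

Take $\rho=1$, so that $b>0$. Condition (2.8) says that $b'\ge0$ and $\Delta>0$. It implies $ae=bb'+\Delta^2>0$, hence $R\Delta<2$, and it makes the second term of (2.7) positive.

Conversely, suppose $0<R\Delta<2$ and $b'<0$. Take mirror-image subdomains with constant conductivities and $c_i=0$, so that $S_i=\kappa_iS$ with $S>0$. On a fixed eigenvector of $S$, the left side of (2.7) tends to $b'/e<0$ as $\kappa_1\to\infty$ and $\kappa_2\to0$.

For equal parameters, (2.8) and $\Delta>0$ both reduce to $p<2/R$. $\square$

## 3. Optimized two-sided Robin transmission condition

### 3.1. Parameters in closed form

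On two half-planes with constant $\kappa_1\le\kappa_2$ and $c_i=0$, the factor at frequency $k>0$ is $\rho_F(s,s/\theta)$, where $s=\kappa_1k$ and $\theta=\kappa_1/\kappa_2$. Introduce
$$
z=R+\frac{1+\theta}{s},\qquad \alpha_1=\frac1{1+\theta},\qquad \alpha_2=\frac{\theta}{1+\theta},\qquad u_i=\frac1{p_i}-\alpha_iR .
$$
Then
$$
\beta_1(s)=\frac{p_2}{p_1}\,\frac{\alpha_1z-u_2}{\alpha_1z+u_1},\qquad \beta_2(s/\theta)=\frac{p_1}{p_2}\,\frac{\alpha_2z-u_1}{\alpha_2z+u_2}. \tag{3.1}
$$
A frequency range corresponds to an interval $[z_-,z_+]$ with $R\le z_-<z_+$. Set
$$
z_0=\sqrt{z_-z_+},\qquad L=\frac{z_-+z_+}{2z_0},\qquad \phi=\arcsin\frac{1-\theta}{1+\theta}.
$$
Let $\chi$ be the unique root in $(0,\pi/2-\phi)$ of the following quadratic equation in $\tan\chi$:
$$
\tan^2\chi=(L-1)\cos\phi\,(\cos\phi-\sin\phi\tan\chi). \tag{3.2}
$$
With $\psi=\phi+\chi$, define
$$
\frac1{p_1^*}=\alpha_1R+\frac{z_0\cos\phi}{2\cos\psi}(1-\sin\psi),\qquad
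\frac1{p_2^*}=\alpha_2R+\frac{z_0\cos\phi}{2\cos\psi}(1+\sin\psi). \tag{3.3}
$$

**Theorem 3.1 (Optimization of the two-sided Robin condition).** *Let $0<\theta\le1$. The parameters (3.3) minimize $\max_{[z_-,z_+]}|\rho_F|$ over all $p_1,p_2>0$. The minimum is*
$$
\rho^*=\tan^2(\chi/2)<\theta .
$$
*If $\rho_{SR}$ is the optimized scaled Robin factor of [1] on the same interval, then*
$$
\frac{1+\rho^*}{1-\rho^*}\le\Big(\frac{1+\rho_{SR}}{1-\rho_{SR}}\Big)^{1/2}. \tag{3.4}
$$

*Proof.* By (2.4), we need only consider $u_1+u_2=\Delta/(p_1p_2)>0$. Then $\rho_F<1$, and (3.1) gives
$$
\Psi(z):=\frac{1+\rho_F}{1-\rho_F}=g_1\frac z{z_0}+g_2\frac{z_0}z+\xi\sin\phi,
$$
where
$$
\xi=\frac{u_2-u_1}{u_1+u_2},\qquad g_1=\frac{2\alpha_1\alpha_2z_0}{u_1+u_2},\qquad g_2=\frac{2u_1u_2}{z_0(u_1+u_2)} .
$$
These coefficients satisfy $4g_1g_2=(1-\xi^2)\cos^2\phi$.

For (3.3), we have $\xi=\sin\psi$ and $g_1=g_2=g:=\frac12\cos\phi\cos\psi$. The minimum of $\Psi$ is $\Psi(z_0)=\cos\chi$. By (3.2), its maximum is
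$$
\Psi(z_\pm)=\cos\chi+(L-1)\cos\phi\cos\psi=1/\cos\chi .
$$
Thus $\rho_F$ takes the extreme values $\rho^*,-\rho^*,\rho^*$ at $z_-,z_0,z_+$. Also $\rho^*<\tan^2(\pi/4-\phi/2)=\theta$.

Suppose another pair, marked by tildes, had a smaller maximum. The polynomial $z(\Psi-\tilde\Psi)$ has degree at most two and signs $+,-,+$ at these three positive points. Its leading and constant coefficients are therefore positive, so $\epsilon_k:=g-\tilde g_k>0$ for $k=1,2$. Evaluation at $z_0$ gives $\epsilon_1+\epsilon_2<(\tilde\xi-\xi)\sin\phi$. Hence $\tilde\xi>\xi$ and
$$
(\tilde\xi^2-\xi^2)\cos^2\phi=4g(\epsilon_1+\epsilon_2)-4\epsilon_1\epsilon_2<4g(\tilde\xi-\xi)\sin\phi .
$$
It follows that $2\xi\cos^2\phi<4g\sin\phi$. This says $\tan\psi<\tan\phi$, a contradiction.

The scaled Robin condition makes both factors in (3.1) vanish at the same point $z_1$. Then $\Psi=\sin^2\phi+\cos^2\phi\cosh\log(z/z_1)$, and the best choice is $z_1=z_0$. Therefore
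$$
\frac{1+\rho_{SR}}{1-\rho_{SR}}=1+(L-1)\cos^2\phi\ge1+\tan^2\chi, \tag{3.5}
$$
which is (3.4). $\square$

The same formula holds without any symmetry or commutativity.

**Theorem 3.2 (The half-plane factor on a general interface).** *In the setting of Section 2.1, suppose $0<s_0\le S_1\le\theta S_2$ with $0<\theta\le1$. Use (3.3) with $z_-=R$ and $z_+=R+(1+\theta)/s_0$. Then $r(M)=\rho^*<\theta$.*

*For every $\rho>\rho^*$, we have $\|M^n\|\le C\rho^n$ with $C=C(\rho,R,s_0,\theta)$. This bound also holds for every conforming discretization with a common trace space whose Schur complements satisfy the same inequalities.*

*Proof.* Use the lower bounds $s_0$ and $s_0/\theta$ in place of $\sigma_1$ and $\sigma_2$. The two factors in (3.1) vanish at $u_2/\alpha_1$ and $u_1/\alpha_2$. Since $\psi>\phi$, we have $u_1/\alpha_2<z_0<u_2/\alpha_1$. Their product is positive at $z_\pm$, so both factors are negative at $z_-$ and both are positive at $z_+$.

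Consequently $q_1,q_2>0$ and $q_1q_2=x_+y_+=\rho^*$. Evaluation at $z_0$ gives $q_2y_+\ge\rho^*$. Hence $x_+y_-=(\rho^*)^2/(q_2y_+)\le\rho^*$, and $\rho_0=\rho^*$.

Let $\rho>\rho^*$ and $\hat X=\beta_1(\theta S_2)$. Then $-q_2\le\hat X\le X$. The function $x/(\rho-q_1x)$ is operator monotone on $[-q_2,x_+]$, so
$$
\begin{aligned}
W(\rho)&\ge p_2+S_2+\Delta\hat X(\rho-q_1\hat X)^{-1}\\
&=(p_2+S_2)\big(\rho+\rho_F(\theta S_2,S_2)\big)(\rho-q_1\hat X)^{-1}\ge p_2\frac{\rho-\rho^*}{\rho+\rho^*}.
\end{aligned}
$$
Theorem 2.3 gives the norm bound, and (2.5) gives $r(M)\ge\rho^*$. $\square$

### 3.2. The optimal rate on a general interface

We now drop the domination hypothesis and consider
$$
r^*(R)=\inf_{p_1,p_2>0}r(M).
$$
Call $\delta\in(0,1]$ *admissible* if, for $(i,j)=(1,2)$ or $(2,1)$,
$$
(1+\delta)[S_i]_{\delta/R}\le S_j+\frac\sigma\delta. \tag{3.6}
$$
Let $\delta(R)$ be the supremum of the admissible numbers. Since $[S_i]_\Lambda\le\Lambda$, we have
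$$
\delta(R)\ge\sqrt{R\sigma/2}\qquad\text{when }R\sigma\le1. \tag{3.7}
$$

**Theorem 3.3 (Optimal convergence factor).** *Assume that $V_1$ and $V_2$ have the same trace space on $\Gamma$. There is a constant $C$, independent of $R$, such that*
$$
\frac{\delta(R)}{36}\le1-r^*(R)\le C\,\delta(R)\qquad\text{for }0<R\le1/\sigma .
$$

*Proof. Lower bound.* Let $\delta$ be admissible, say with $(i,j)=(1,2)$.

If $\delta\le12\sqrt{R\sigma}$, take $p_1=p_2=p=\sqrt{\sigma/R}$. Both $X$ and $Y$ are then contractions. Since one $\sigma_i$ is at least $\sigma/2$, one of them has norm at most
$$
\max\Big\{1-\sqrt{R\sigma},\ \frac{p}{p+\sigma/2}\Big\}\le1-\frac{\sqrt{R\sigma}}3\le1-\frac\delta{36}.
$$

Otherwise take
$$
p_1=\frac\delta{2R},\qquad p_2=\frac{2\sigma}\delta,\qquad \rho=1-\frac\delta5 .
$$
Then $\nu:=p_2/p_1\le1/36$ and $q_1,q_2>0$. We have $q_1q_2\le1-\delta/2$ and $x_+y_-\le\nu$. By (2.4), $x_+y_+\le1-2\delta/9$. Thus $\rho>\rho_0$.

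In (2.6), we have $(\rho-\nu)p_1\le b\le\rho p_1$ and $e\ge\rho$. Therefore
$$
\frac be\le p_1,\qquad \frac ab\ge2p_2,\qquad \frac{\rho\Delta^2}{b^2}\le\frac{\rho(1+\nu)^2}{(\rho-\nu)^2}\le(1+\delta)(1+6\nu).
$$
For $s\ge0$,
$$
[s]_{2p_1}-[s]_{p_1}\ge\frac{[s]_{p_1}^2}{2p_1}\ge6\nu[s]_{p_1}-18\nu^2p_1 .
$$
Since $(1+\delta)18\nu^2p_1\le p_2$, equations (2.6) and (3.6) give
$$
W(\rho)\ge S_2+p_2-(1+\delta)[S_1]_{\delta/R}\ge\sigma/\delta>0 .
$$
By Theorem 2.3, $r(M)<1-\delta/5$.

*Upper bound.* Suppose $r(M)<\rho=1-\delta$ with $0<\delta\le1/2$, and number the phases so that $p_1\ge p_2$. It suffices to prove $\delta\le C\delta(R)$. By (2.5) and $\Delta\le2p_1$,
$$
|q_1q_2|<\rho,\qquad p_1>\frac\delta{2R}.
$$

We first show that $p_2\le C_1\sigma/\delta$ with a constant $C_1\ge1$ independent of $R$. If $x:=\beta_1(\sigma_1)\le0$, then $p_2\le q_2\sigma_1\le\sigma$. So assume $x>0$. Let $g$ be a unit eigenvector of $S_1$ for $\sigma_1$. Put $t=s_2(g)<\infty$ and $\hat\rho=x\beta_2(t)$.

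Suppose $\hat\rho\ge\rho$. Then $\hat\rho>q_1q_2$ and $\hat\rho>-q_1x$. The spectrum of $X$ lies in $[-q_2,x]$, so $\rho'-q_1X$ is invertible for all $\rho'\le-\hat\rho$. But the form of $W(-\hat\rho)$ at $g$ equals
$$
(p_2+t)\frac{\hat\rho-x\beta_2(t)}{\hat\rho+q_1x}=0,
$$
which contradicts Lemma 2.2. Hence $\hat\rho<\rho$, and (2.4) gives $\delta<2(\sigma_1+2t)/p_2$. This proves the bound on $p_2$. We choose $C_1$ to serve for both numberings.

If $\delta^2\le18C_1R\sigma$, the conclusion follows from (3.7). Otherwise $p_2/p_1\le1/9$ and $Rp_2\le\delta/18$. In (2.6), we then have
$$
\frac{p_1}4\le b\le p_1(\rho+Rp_2),\qquad 0<e<2,\qquad \Delta\ge p_1(1-Rp_2).
$$
Consequently
$$
\frac be\ge\frac\delta{16R},\qquad \frac ab\le8p_2,\qquad \frac{\rho\Delta^2}{b^2}\ge(1+\delta)(1-6Rp_2)\ge1+\frac\delta2 .
$$
Since $b,e>0$, Lemma 2.2 applies on $[\rho,\infty)$ and gives $W(\rho)>0$. Thus
$$
(1+\delta/2)[S_1]_{\delta/(16R)}\le S_2+8C_1\sigma/\delta,
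$$
and $\delta/(16C_1)$ is admissible. $\square$

### 3.3. Asymptotics for smooth and polygonal inclusions

Let $\Omega$ be a bounded Lipschitz domain and $D\Subset\Omega$ a Lipschitz domain with $\Omega\setminus\overline D$ connected. The two phases are $D$ and $\Omega\setminus\overline D$, in either order, and $\Gamma=\partial D$. Assume $c_i=0$ and constant conductivities, with contrast $\lambda=\kappa_2/\kappa_1\ge1$. Both trace spaces equal $H^{1/2}(\Gamma)$.

If $D$ is a plane polygon with interior angles $\gamma_k\ne\pi$, put
$$
\mu=\max_k\max\Big\{\frac{2\pi-\gamma_k}{\gamma_k},\ \frac{\gamma_k}{2\pi-\gamma_k}\Big\}>1 .
$$

**Theorem 3.4 (Two-sided Robin asymptotics).** *In this setting, $1-r^*(R)$ has the following order as $R\to0$. Each entry is both an upper and a lower bound, with constants independent of $R$.*

| Interface | Contrast | Order of $1-r^*(R)$ |
|---|---|---|
| $C^2$, $d\ge2$ | $\lambda>1$ | $1$ |
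| $C^2$, $d\ge2$ | $\lambda=1$ | $R^{1/4}$ |
| polygon, $d=2$ | $\lambda>\mu$ | $1$ |
| polygon, $d=2$ | $\lambda=\mu$ | $(\log R)^{-2}$ |
| polygon, $d=2$ | $1\le\lambda<\mu$ | $R^{1/2}$ |

We use one result from harmonic analysis [14, 15]. If $v\in H^1(\mathcal O)$ is harmonic in a bounded Lipschitz domain $\mathcal O$, then
$$
\int_{\mathcal O}v^2+\operatorname{dist}(x,\partial \mathcal O)|\nabla v|^2\le C\int_{\partial \mathcal O}v^2. \tag{3.8}
$$

*Proof.* By Theorem 3.3, it suffices to estimate $\delta(R)$.

**Step 1: smooth interfaces.** Let $v\in V_j$ be the harmonic extension of $g$. Reflect $v$ along the normals of $\Gamma$ and multiply by a cutoff equal to one near $\Gamma$. The derivative of the reflection is an isometry up to $O(\operatorname{dist}(x,\Gamma))$, and the cutoff varies only at a positive distance from $\Gamma$. Hence (3.8) gives
$$
S_i\le(\kappa_i/\kappa_j)S_j+K \tag{3.9}
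$$
for both orders of $i,j$, with a constant $K$. If $\lambda>1$, a fixed small $\delta$ is therefore admissible for every $R$.

Let $\lambda=1$. From $s-[s]_\Lambda\ge[s]_\Lambda^2/\Lambda$ we obtain $(1+\delta)[s]_\Lambda\le s+\delta^2\Lambda/4$. Together with (3.9), this shows that $(R\sigma)^{1/4}$ is admissible for small $R$.

Conversely, let $\delta\ge(R\sigma)^{1/4}$ be admissible. By (3.6) and (3.9), every eigenvalue $s\le\delta^2/(2R)$ of $S_i$ satisfies
$$
\frac{\delta s}4\le(1+\delta)[s]_{\delta/R}-s\le K+\frac\sigma\delta .
$$
The form $s_i+\|\cdot\|^2$ is equivalent to the squared $H^{1/2}(\Gamma)$ norm. By the min–max principle, the $n$th eigenvalue of $S_i$ is comparable to $n^{1/(d-1)}$ for large $n$. We may thus choose $s$ comparable to $\delta^2/R$, which gives $\delta^4\le CR$.

**Step 2: polygons, upper bounds for $\delta(R)$.** Take a vertex at which $\mu$ is attained. In each of its two sectors use the conformal coordinates $t=\log(r/\sqrt R)$ and $\varphi$, where $r$ is the distance to the vertex and $\varphi$ is measured from the sector's bisector. The half-openings are $\omega$ and $\mu\omega$ for some $\omega>0$.

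Fix a nonzero $F_0\in C_c^\infty(-1,1)$. For $\ell\ge1$ with $\sqrt R e^\ell$ small, put $F(t)=F_0(t/\ell)$ and $I=\int F'^2=c/\ell$. Consider $F(t)$ on the narrow sector and $F'(t)\varphi$ on the wide sector. Their Dirichlet integrals $\mathcal D$ are $2\omega I$ and $2\mu\omega I(1+O(\ell^{-2}))$.

Suppose (3.6) holds for $(i,j)$. Call the function on $\Omega_j$ by $v$, its trace by $g$, and the function on $\Omega_i$ by $w$. Let $\partial_\Gamma$ denote the tangential derivative. Integration along the two edges gives, in either case,
$$
J:=|\langle g,\partial_\Gamma w\rangle|=2\mu\omega I,\qquad \|g\|^2+R\|\partial_\Gamma w\|^2\le C\sqrt R\,e^\ell .
$$
For $u\in V_i$, Green's formula gives $|\langle u,\partial_\Gamma w\rangle|=|\int_{\Omega_i}\nabla u\cdot\nabla^\perp w|$. Therefore
$$
J^2\le\big(\kappa_i^{-1}\mathcal D(w)+\Lambda^{-1}\|\partial_\Gamma w\|^2\big)\big(a_i(u,u)+\Lambda\|u-g\|^2\big).
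$$
Take $\Lambda=\delta/R$ and minimize over $u$ using (2.2). Then apply (3.6) and $s_j(g)\le\kappa_j\mathcal D(v)$. Since $\kappa_i/\kappa_j\ge1/\lambda$, we obtain
$$
(1+\delta)\frac\mu\lambda\le(1+C\ell^{-2})\Big(1+\frac{C\ell e^\ell\sqrt R}\delta\Big)^2. \tag{3.10}
$$

If $\lambda<\mu$, a fixed large $\ell$ gives $\delta\le C\sqrt R$. With (3.7), this proves the last row.

If $\lambda=\mu$, take $\ell=\frac14|\log R|$. Either $\delta\le R^{1/8}$, or (3.10) gives $\delta\le C\ell^{-2}+C\ell R^{1/8}$. In both cases $\delta\le C|\log R|^{-2}$.

**Step 3: polygons with $\lambda>\mu$.** Choose finitely many smooth cutoffs $\vartheta_k\ge0$ with small supports, such that $\sum\vartheta_k\le1$ with equality on $\Gamma$. Near each vertex, exactly one cutoff is nonzero, and it equals one.

On each support we choose a map $\Phi_k$ from $\Omega_1$ into $\Omega_2$ that fixes $\Gamma$. Along an edge, use the mirror reflection. At a vertex, let $\omega_1,\omega_2$ be the half-openings, and orient the angles so that each edge has the same sign of $\varphi$ in both sectors. There use $(t,\varphi)\mapsto(t,\omega_2\varphi/\omega_1)$. The distortion $\|D\Phi_k\|^2/|\det D\Phi_k|$ is invariant under conformal changes of coordinates, and for all these maps it is at most $\mathcal K=\mu$.

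Let $v\in V_2$ be the harmonic extension of $g$, and put $u=\sum\vartheta_k\,(v\circ\Phi_k)\in V_1$. For $0<\eta\le1$, convexity and a change of variables give
$$
\mathcal D(u)\le(1+\eta)\mathcal K\int_{\Omega_2}\sum_k(\vartheta_k\circ\Phi_k^{-1})|\nabla v|^2+\frac C\eta\int_{\Omega_2}v^2 .
$$
The sum is Lipschitz, is supported near $\Gamma$, and equals one on $\Gamma$. It is therefore at most $1+C\operatorname{dist}(x,\Gamma)$. By (3.8),
$$
a_1(u,u)\le(1+\eta)\frac{\mathcal K}\lambda s_2(g)+\frac C\eta\|g\|^2. \tag{3.11}
$$
Here $u=g$ on $\Gamma$. If $\lambda>\mu$, fixing a small $\eta$ shows that a fixed $\delta>0$ is admissible for every $R$.

**Step 4: polygons with $\lambda=\mu$.** We lower the distortion at each vertex, at the cost of moving boundary points within distance $R^2$ of it. Put
$$
z=t+\mathrm i\varphi,\qquad t=\log(r/R^2),\qquad \epsilon=\frac1{4|\log R|}.
$$
For small $R$, we have $\epsilon t\le0.6$ throughout the vertex neighborhood. Define
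$$
A=\frac{\cosh\epsilon\omega_2}{\cosh\epsilon\omega_1},\qquad B=\frac{\sinh\epsilon\omega_2}{\sinh\epsilon\omega_1},\qquad \mathcal A(x+\mathrm iy)=Ax+\mathrm iBy,
$$
and, for $t\ge0$,
$$
\Phi(z)=\epsilon^{-1}\arcsin\mathcal A(\sin\epsilon z).
$$

Recall that $\sin\epsilon z=\sin\epsilon t\cosh\epsilon\varphi+\mathrm i\cos\epsilon t\sinh\epsilon\varphi$. Thus $\sin\epsilon z$ maps the two strips into ellipses, and $\mathcal A$ maps the first ellipse onto the second. Since $A=1+O(\epsilon^2)$, the points involved stay away from the branch points of $\arcsin$. The same identity gives $\Phi(t\pm\mathrm i\omega_1)=t\pm\mathrm i\omega_2$, so $\Phi$ fixes $\Gamma$ for $r\ge R^2$.

On $t\ge0$, the derivatives of $\Phi$ and $\Phi^{-1}$ are bounded uniformly in $R$, and hence $|\operatorname{Re}\Phi-t|\le C$. So $\Phi$ is also uniformly bi-Lipschitz there in Cartesian coordinates. Its distortion is that of $\mathcal A$. Expanding $\tanh$ shows that this distortion is
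$$
\frac{\tanh(\epsilon\max_i\omega_i)}{\tanh(\epsilon\min_i\omega_i)}\le\mu(1-c\epsilon^2).
$$

On $t=0$, we have $\Phi(\mathrm i\varphi)=\mathrm im(\varphi)$, where $\sinh\epsilon m=B\sinh\epsilon\varphi$. In particular $m'=B(1+O(\epsilon^2))$. Extend $\Phi$ to $t<0$ by $\Phi(z)=Bt+\mathrm im(\varphi)$. This extension has distortion $1+O(\epsilon^2)$ and maps the tip $r<R^2$ of one sector onto the tip of the other.

The cutoffs are constant near the tips. Hence (3.11) holds with $\mathcal K=\mu(1-c\epsilon^2)$ and with $C$ independent of $R$.

The traces of $u$ and $v$ now differ only on the tips. The mean of $u$ on the arc $r=R^2$ equals a mean of $v$ on the corresponding arc, with uniformly bounded weight. Subtract this common number and apply the trace and Poincaré inequalities on sectors of radius $R^2$. This gives
$$
\|u-g\|^2\le CR^2s_2(g).
$$
Take $\eta=c\epsilon^2/2$. For $\delta\le1$ and small $R$, equations (2.2) and (3.11) yield
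$$
[S_1]_{\delta/R}\le\big(1-c\epsilon^2/4\big)S_2+C\epsilon^{-2}.
$$
Thus $\delta=c'\epsilon^2$ is admissible for a sufficiently small fixed $c'>0$. This matches the upper bound of Step 2. $\square$

## 4. Examples

### 4.1. Effect of the second parameter

The table evaluates (3.2) and (3.5) for data used in [1]: smaller conductivity $0.01$, $R=0.01$ and $k_{\min}=\pi$. We take $k_{\max}=\infty$. The entries are values of the formulas, not results of simulations.

| Contrast | $2$ | $20$ | $200$ |
|---|---|---|---|
| Optimized scaled Robin, $\rho_{SR}$ | $0.937$ | $0.717$ | $0.213$ |
| Two-sided Robin, $\rho^*$ | $0.433$ | $0.0464$ | $0.00466$ |

As $R\to0$, we have $L\asymp R^{-1/2}$. Hence $1-\rho_{SR}\asymp R^{1/2}$ at every contrast. By comparison, $\rho^*<\theta$ uniformly in $R$ when $\theta<1$, and $1-\rho^*\asymp R^{1/4}$ when $\theta=1$.

### 4.2. Effect of corners

For a square inclusion, $\mu=3$. At contrast $2$, no pair of constant Robin parameters achieves a gap of larger order than $R^{1/2}$. For a circular inclusion of the same materials, the best factor stays bounded away from one. For the square, that behavior occurs exactly when the contrast exceeds $3$.

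## 5. Conclusion

For the two-phase contact problem of Section 2.1, the operator $W$ decides convergence for every pair of constant Robin parameters. Under the domination hypothesis of Theorem 3.2, the optimal half-plane factor is attained on general Lipschitz interfaces. When the trace spaces agree, inequality (3.6) determines the order of the best rate for small TCR, and we evaluated it for smooth and polygonal inclusions.

The limits on the rate in Theorems 3.3 and 3.4 concern the continuous, stationary iteration (2.3). We make no such claim for relaxation, Krylov acceleration, or parameters that vary in space or between iterations.
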